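\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{note}{Remark}
\newcommand{\bprf}{{\em Proof: }}
\newcommand{\eproof}{\hfill $\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CEH}{C_{\mathrm{EH}}}
\newcommand{\CHM}{C_{\mathrm{HM}}}

\begin{document}
\title{Coded Gradient Aggregation: A Short Derivation of the Communication Costs of the Pyramid Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model is trained at the edge of a network, helper nodes can carry the local gradients to a master and add some of them on the way. Sasidharan and Thomas used pyramid codes to trade the communication cost at the edge nodes against the cost at the helpers. They gave an expression for both costs when each edge node independently loses a uniformly random set of $s$ links. In this paper, their theorem is given a short, self-contained proof over its whole range of parameters. A single basis extension shows that the master can decode and counts the symbols saved by aggregation. The average saving is then read off a classical generating function. Neither distance bounds for codes with locality nor inclusion-exclusion are used. The originally published expression leaves out the saving on rows in which every local code is locally decodable, and we prove the exact cost both with and without this saving. Lastly, when the number of local codes divides the dimension and the field has at least as many elements as there are helpers, we show that a Reed-Solomon code of the same length and dimension does at least as well.
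\end{abstract}

\section{Introduction}

In federated learning, the training data stays on the devices that collected it. Each device computes a gradient, and a central server needs only the sum of these gradients. Since the links leaving the devices are unreliable, Prakash, Reisizadeh, Pedarsani and Avestimehr \cite{PRPA} placed a layer of helper nodes in between. A device spreads a coded copy of its gradient over the helpers, and a helper may add what it receives from several devices before passing it on.

Two schemes appear in \cite{PRPA}. One uses repetition and is cheap for the helpers. The other uses a maximum-distance-separable (MDS) code and is cheap for the devices. Sasidharan and Thomas \cite{ST} obtained further operating points from the pyramid codes of \cite{HCL}, and their main theorem gives the two communication costs of this {\em pyramid scheme}. Later work treats the worst-case cost of a different scheme built from layered MDS codes \cite{KTS}, and a secure version of the problem \cite{LCKL}. We know of no derivation of the cost of the pyramid scheme other than the one in \cite{ST}, and our purpose is to give a simpler one. The next section fixes the model and describes what is simplified. All references to the contents of \cite{ST} are to its arXiv version.

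\section{Coded Gradient Aggregation: Preliminaries}

\subsection{System Model}\label{sec:sys}

We use the model of \cite{PRPA,ST} and write $[n]=\{1,\ldots,n\}$. There are $n_e$ edge nodes, $n_h$ helpers and one master. Edge node $i$ holds a gradient $\underline{g}_i\in\F^p$, where $\F$ is a field (finite, if the gradients are quantized). It cuts the gradient into $k$ symbols of length $p/k$, where $k\mid p$. It then computes the {\em row} $\underline{c}_i=\underline{g}_iG$, where the $k\times n_h$ matrix $G$ generates the {\em client code}, and sends the symbol $c_{ij}$ to helper $j$. All operations act on the coordinates of a symbol separately, so we treat symbols as scalars. We identify $j\in[n_h]$ with column $j$ of $G$. A set of symbols of a codeword determines precisely those symbols whose columns lie in the span of its own columns. An {\em information set} is a set of columns forming a basis of $\F^k$.

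The {\em erasure pattern} of row $i$ is the set $\epsilon_i\subseteq[n_h]$ of helpers that it fails to reach. It has $s$ elements, where $1\le s<n_h$; if fewer links fail, some received symbols are ignored. The master learns $\epsilon_1,\ldots,\epsilon_{n_e}$, tells the helpers what to send, and must recover $\sum_i\underline{g}_i$. If $D$ is the total number of symbols sent by the helpers, the two costs are
\[
\CEH=\frac{n_h}{k},\qquad \CHM=\frac{\mathbb{E}[D]}{k}.
\]
In the expectation, the $\epsilon_i$ are independent and uniform over the $N=\binom{n_h}{s}$ patterns.

\subsection{Aligned MDS Coding}

The aligned MDS coding (AMC) scheme of \cite{PRPA} uses an MDS code with $k=n_h-s$. The helpers add up one largest set of rows having the same pattern, and forward every other row. A sum of codewords is a codeword, so every added row after the first saves $k$ symbols.

\subsection{Our Contributions}

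We prove the main theorem of \cite{ST} by showing that the pyramid scheme obeys the same rule as AMC. Within an aggregated set of rows, every row after the first saves a fixed number of symbols. The proof occupies Sec.~\ref{sec:pyr}, and it is simpler than the original in three respects.
\begin{enumerate}
\item The coding argument is a basis extension applied to the sum of the rows. It yields at once the existence of the required symbols, their number, and decodability. Locality profiles and the results of \cite{KS} invoked in \cite{ST} are not needed.
\item The patterns of a given type form a Cartesian product. The sizes of its two factors are the number of equivalence classes and their common size, so no finer classification of patterns is needed.
\item Counting saved symbols leaves one occupancy statistic in place of two. It is computed from the multinomial law in one step, without inclusion-exclusion.
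\end{enumerate}

The code, the types, the classes and the strategy are those of \cite{ST}, and the balls-and-bins view originates in \cite{PRPA}. That splitting a parity does not lower the distance is a standard property of pyramid codes \cite{HCL,GHSY}. The generating function for the fullest bin goes back to David and Barton \cite{DB}, and Ewens and Wilf \cite{EW} advocate it in place of inclusion-exclusion. We prove both facts in the form needed.

Sec.~\ref{sec:trade} recovers the cost of AMC. Sec.~\ref{sec:mds} compares the pyramid scheme with a Reed-Solomon code when the local codes have equal dimension. Neither section is used in the proof.

\section{An Example With Two Local Codes}\label{sec:ex}

Take $n_h=8$, $s=3$ and the pyramid code of dimension $k=4$ used as an example in \cite{ST}. It has single-parity-check local codes on $L_1=\{1,2,5\}$ and $L_2=\{3,4,6\}$, and global parities in columns $7$ and $8$.

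Suppose three rows have the patterns $\{1,3,4\}$, $\{2,3,4\}$ and $\{3,4,5\}$, and consider their sum $\underline{c}$. Two surviving symbols of $L_1$ from each row reveal $\underline{c}$ on $L_1$. Helpers $6$, $7$ and $8$ have heard from all three rows, so each can compute its own symbol of $\underline{c}$. Only two symbols of $\underline{c}$ are out of reach, and hence $\underline{c}$ is decodable. As $L_1$ has rank $2$, exactly $4-2=2$ sums are needed. The helpers send $8$ symbols instead of $12$, and each row after the first saves $2$.

Suppose instead that two rows have the patterns $\{1,3,7\}$ and $\{1,3,8\}$. Then the sums in columns $2,4,5,6$ suffice, and the second row saves all $4$ of its symbols. These are the only two situations that occur in general.

\section{The Pyramid Scheme and Its Costs}\label{sec:pyr}

Fix an integer $t$ with $2\le t\le\lfloor (n_h-s+1)/3\rfloor$, put $k=n_h-s-t+1$, and let $|\F|\ge k+s$.

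\subsection{The Code ${\cal C}_t$}

Let $P$ be a $k\times s$ Cauchy matrix over $\F$. Its entries are nonzero, and $[I_k\ P]$ generates an MDS code of minimum distance $s+1$. Cut $[k]$ into $t$ consecutive blocks whose sizes $k(1),\ldots,k(t)$ differ by at most one. Replace the first column of $P$ by $t$ columns, of which the $l$-th agrees with it on block $l$ and is zero elsewhere. The resulting matrix $G$ has $k+t+s-1=n_h$ columns and generates the pyramid code ${\cal C}_t$.

The {\em local code} $L_l$ consists of the unit columns of block $l$ and the $l$-th new column. It has size $\lambda_l=k(l)+1$. The $s-1$ columns outside the local codes are the {\em global parities}.

\begin{lem}\label{lem:code}
(a) Any $k(l)$ columns of $L_l$ form a basis of the space of vectors supported on block $l$. (b) Any $n_h-s$ columns of $G$ span $\F^k$.
\end{lem}
\bprf
Part (a) holds because the $l$-th new column has no zero entry in block $l$. For (b), let $\underline{x}\neq\underline{0}$. Replacing the $t$ local parities of $\underline{x}G$ by their sum gives $\underline{x}[I_k\ P]$ and does not increase the weight. So $\underline{x}G$ has weight at least $s+1$, and cannot vanish on $n_h-s$ columns.
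\eproof

\subsection{Types and Classes of Erasure Patterns}

The {\em type} of a pattern $\epsilon$ is the vector $\sigma\in\{0,1,2\}^t$ with $\sigma_l=\min\{|\epsilon\cap L_l|,2\}$. Only vectors that arise from some pattern are called types. A type is {\em heavy} if some $\sigma_l=2$, and {\em light} otherwise. Let $B$ be the union of the $L_l$ with $\sigma_l\le1$, and let $A=[n_h]\setminus B$. To each type we attach a set $T$ of columns for summing, a set $F$ of columns for forwarding, and a number $\kappa_\sigma$:
\[
(T,F,\kappa_\sigma)=
\begin{cases}
\bigl(A,\ B,\ \sum_{l:\sigma_l=2}k(l)\bigr) & \text{if $\sigma$ is heavy},\\[2pt]
(B,\ \emptyset,\ k) & \text{if $\sigma$ is light}.
\end{cases}
\]
Two patterns are in the same {\em class} if they have the same type and agree on $T$. In the notation of \cite{ST}, the type is $(\underline{u},\underline{v})$, where $\underline{u}$ marks the entries of $\sigma$ equal to $2$ and $\underline{v}$ lists the others.

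Let $w$ be the number of entries of $\sigma$ equal to $1$. A pattern of type $\sigma$ has $w$ erasures in $B$ and $s-w$ in $A$, and these two parts are chosen independently of each other. With $[z^m]$ denoting the coefficient of $z^m$, the numbers of choices in $B$ and in $A$ are
\[
b_\sigma=\prod_{l:\sigma_l=1}\lambda_l,\qquad
a_\sigma=[z^{s-w}]\,(1+z)^{s-1}\prod_{l:\sigma_l=2}\bigl((1+z)^{\lambda_l}-1-\lambda_lz\bigr).
\]
A class fixes one part and leaves the other free. Hence type $\sigma$ has $\mu_\sigma$ classes of $\beta_\sigma$ patterns each, where
\begin{equation}\label{eq:count}
(\mu_\sigma,\beta_\sigma)=(a_\sigma,b_\sigma)\ \text{ if $\sigma$ is heavy},\qquad
(\mu_\sigma,\beta_\sigma)=(b_\sigma,a_\sigma)\ \text{ if $\sigma$ is light}.
\end{equation}

\subsection{The Strategy ${\cal A}_t$ and Its Saving}

For each observed type, the master picks a class of that type containing the most rows, with ties broken arbitrarily. The set $R$ of rows in this class is {\em aggregated} in two steps.
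\begin{enumerate}
\item For each $i\in R$, the helpers forward a minimal set of unerased symbols in the columns $F$ that determines $\underline{c}_i$ on $F$.
\item The master picks a minimal set $T_1\subseteq T$, unerased in all rows of $R$, such that $F\cup T_1$ contains an information set. Each helper $j\in T_1$ sends $\sum_{i\in R}c_{ij}$.
\end{enumerate}
Every row that is not aggregated is forwarded on an unerased information set, which exists by Lemma~\ref{lem:code}(b). This is the strategy ${\cal A}_t$ of \cite{ST}. In taking $T_1$ minimal, and in forwarding nothing for a light type, we read its definition as the worked example in \cite[Sec.~III]{ST} does. We write ${\cal A}'_t$ for the variant that aggregates only the heavy types.

\begin{lem}\label{lem:save}
The two steps can always be carried out. They deliver $\sum_{i\in R}\underline{g}_i$ to the master and use exactly $k|R|-\kappa_\sigma(|R|-1)$ symbols, where $\sigma$ is the type of the rows in $R$.
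\end{lem}
\bprf
Each local code in $F$ has at most one erasure per row. By Lemma~\ref{lem:code}(a), the unerased columns of $F$ in any row have the same span as $F$, and this span has dimension $k-\kappa_\sigma$. So Step 1 uses $k-\kappa_\sigma$ symbols per row and reveals the codeword $\underline{c}=\sum_{i\in R}\underline{c}_i$ on $F$.

Let $\epsilon$ be the pattern of one row of $R$. The columns $T\setminus\epsilon$ are unerased in every row of $R$, and $F\cup(T\setminus\epsilon)$ spans $\F^k$. For a heavy type this follows from Lemma~\ref{lem:code}(b), as the set contains $[n_h]\setminus\epsilon$. For a light type it follows from Lemma~\ref{lem:code}(a), as the set misses at most one column of each $L_l$. Hence $T_1$ exists. Being minimal, it extends a basis of the span of $F$ to a basis of $\F^k$, so $|T_1|=\kappa_\sigma$. The master now knows $\underline{c}=(\sum_{i\in R}\underline{g}_i)G$ on an information set, and it has received $(k-\kappa_\sigma)|R|+\kappa_\sigma$ symbols.
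\eproof

\subsection{Calculation of the Two Costs}

Let $M_\sigma$ be the largest number of rows in a class of type $\sigma$, and write $y^+=\max\{y,0\}$. Forwarding all rows would take $kn_e$ symbols, so Lemma~\ref{lem:save} gives
\begin{equation}\label{eq:D}
D=kn_e-\sum_\sigma\kappa_\sigma(M_\sigma-1)^+ .
\end{equation}
The rows fall independently into each of the $\mu_\sigma$ classes of type $\sigma$ with probability $\pi_\sigma=\beta_\sigma/N$. Therefore
\begin{equation}\label{eq:P}
\Pr(M_\sigma\le h)=P_\sigma(h):=n_e!\,[x^{n_e}]\ \exp\bigl((1-\mu_\sigma\pi_\sigma)x\bigr)
\Biggl(\sum_{j=0}^{h}\frac{(\pi_\sigma x)^j}{j!}\Biggr)^{\mu_\sigma}.
\end{equation}
Indeed, multiplying out gives the sum of the multinomial probabilities
$n_e!\,\frac{(1-\mu_\sigma\pi_\sigma)^{j_0}}{j_0!}\prod_{m=1}^{\mu_\sigma}\frac{\pi_\sigma^{j_m}}{j_m!}$
of finding $j_m\le h$ rows in the $m$-th class, for every $m$, and the remaining $j_0$ rows in other types. Summing tail probabilities,
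\begin{equation}\label{eq:gamma}
\mathbb{E}\bigl[(M_\sigma-1)^+\bigr]=\gamma_\sigma:=\sum_{h=1}^{n_e-1}\bigl(1-P_\sigma(h)\bigr).
\end{equation}
For ${\cal A}'_t$, the only change is that the light types are absent from \eqref{eq:D}. Taking expectations in \eqref{eq:D} completes the proof of the following theorem.

\begin{thm}\label{thm:main}
In the model of Sec.~\ref{sec:sys}, let $2\le t\le\lfloor(n_h-s+1)/3\rfloor$, $k=n_h-s-t+1$ and $|\F|\ge k+s$. Under the pyramid scheme $({\cal C}_t,{\cal A}_t)$, the master recovers $\sum_i\underline{g}_i$ for every choice of erasure patterns, and
\begin{equation}\label{eq:main}
\CEH=\frac{n_h}{n_h-s-t+1},\qquad
\CHM=n_e-\frac1k\sum_\sigma\kappa_\sigma\gamma_\sigma ,
\end{equation}
with $\gamma_\sigma$ given by \eqref{eq:count}, \eqref{eq:P} and \eqref{eq:gamma}. The same holds for $({\cal C}_t,{\cal A}'_t)$, with the sum restricted to heavy types.
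\end{thm}

\begin{note}
Equations (3) and (4) of \cite{ST} charge $k$ symbols to every row of light type, although the strategy described there aggregates such rows. The expression printed in \cite{ST} is thus the exact cost of ${\cal A}'_t$ and an upper bound on the cost of ${\cal A}_t$. Theorem~\ref{thm:main} covers both readings. App.~\ref{app} translates \eqref{eq:main} into the printed form.
\end{note}

\begin{note}
The number of patterns of type $\sigma$, written $|S_{(\underline{u},\underline{v})}|$ in \cite{ST}, is $a_\sigma b_\sigma$. This should replace the count displayed in \cite[Sec.~IV-B]{ST}. For $(n_h,s,t)=(16,5,2)$ and $\sigma=(2,2)$, it gives $4\cdot15^2+2\cdot15\cdot20=1500$. This matches the table in \cite[Fig.~4]{ST}, which the displayed count does not.
\end{note}

\section{The Tradeoff Between $\CEH$ and $\CHM$}\label{sec:trade}

\subsection{The Cost of AMC}

In AMC, one largest set of $M$ rows with the same pattern is added up, so $D=kn_e-k(M-1)$. This is \eqref{eq:D} for a single type with $\kappa=k$, $\mu=N$ and $\beta=1$. Equations \eqref{eq:P} and \eqref{eq:gamma} then give the cost found in \cite[Sec.~V-A]{ST} in the following form.

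\begin{cor}
The AMC scheme has $\CEH=n_h/(n_h-s)$ and
\[
\CHM=1+\frac{n_e!}{N^{n_e}}\sum_{h=1}^{n_e-1}\,[x^{n_e}]\Biggl(\sum_{j=0}^h\frac{x^j}{j!}\Biggr)^{N}.
\]
\end{cor}

\subsection{A Numerical Illustration}

For the code of Sec.~\ref{sec:ex} we have $N=56$, and \eqref{eq:count} gives the following values.
\[
\begin{array}{c|cccc}
\sigma & (0,1),(1,0) & (1,1) & (0,2),(2,0) & (1,2),(2,1)\\ \hline
\kappa_\sigma & 4&4&2&2\\
\mu_\sigma & 3&9&7&3\\
\beta_\sigma & 1&2&1&3
\end{array}
\]
The types account for all $6+18+14+18=56$ patterns. Take $n_e=2$, so that $\gamma_\sigma=\mu_\sigma\pi_\sigma^2$. Then $(\CEH,\CHM)$ is $(8/5,\ 2-56/56^2)$ for AMC and $(2,\ 2-76/56^2)$ for the pyramid scheme. The variant ${\cal A}'_2$ has $\CHM=2-34/56^2$. In this instance, the light types are needed for the pyramid scheme to improve on AMC.

\section{Matching the Pyramid Scheme Without Locality}\label{sec:mds}

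Lemma~\ref{lem:save} also permits a direct comparison with a Reed-Solomon code of length $n_h$ and dimension $k$. Call a set of rows a {\em batch} if their patterns together cover at most $n_h-k=s+t-1$ helpers. At least $k$ helpers hear from every row of a batch, so with this code $k$ sums deliver the total of the batch. A grouping of this kind is used within each layer in \cite{KTS}.

\begin{prop}
In the setting of Theorem~\ref{thm:main}, suppose that $t\mid k$ and $|\F|\ge n_h$. With an $[n_h,k]$ Reed-Solomon client code, the helpers can deliver $\sum_i\underline{g}_i$ using no more symbols than under $({\cal C}_t,{\cal A}_t)$, for every choice of erasure patterns.
\end{prop}
\bprf
A row forwarded by ${\cal A}_t$ is a batch by itself. Let $R$ be a set aggregated by ${\cal A}_t$. If its type is light, its patterns cover at most $t$ columns of the local codes and $s-1$ global parities. So $R$ is a batch, and both schemes use $k$ symbols.

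If the type is heavy, let $\tau$ be the number of local codes in $B$. By Lemma~\ref{lem:save}, ${\cal A}_t$ uses $k\bigl(1+(|R|-1)\tau/t\bigr)$ symbols. If $\tau=0$, the patterns coincide and $R$ is a batch. Otherwise put $m=\lceil t/\tau\rceil$. The patterns agree on $A$ and have at most $\tau$ erasures each in $B$, so any $m$ of them cover at most $s+(m-1)\tau\le s+t-1$ helpers. Hence $R$ splits into $\lceil|R|/m\rceil\le1+(|R|-1)\tau/t$ batches, each costing $k$ symbols.
\eproof

For the parameters $(n_h,s)=(16,5)$ used to illustrate the tradeoff in \cite{ST}, the admissible pairs are $(t,k)=(2,10),(3,9),(4,8)$. All three satisfy $t\mid k$.

\appendices

\section{Agreement With the Published Expression}\label{app}

Fix a type, drop the subscript $\sigma$, and put $r=n_e$. The expression in \cite{ST} uses the two quantities $\rho=\sum_{i=1}^{r}\sum_{\ell=1}^{\mu}A_{i\ell}$ and $\phi=\sum_{\ell=1}^{\mu}A_{1\ell}$, where
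\[
A_{i\ell}=(-1)^{\ell-1}\binom{\mu}{\ell}
\sum_{\substack{j_1,\ldots,j_\ell\ge i\\ J=j_1+\cdots+j_\ell\le r}}
\frac{r!}{j_1!\cdots j_\ell!\,(r-J)!}\,\pi^{J}(1-\ell\pi)^{r-J}.
\]
With $W_i(x)=\sum_{j\ge i}(\pi x)^j/j!$, the inner sum equals $r!\,[x^r]\,W_i(x)^\ell\exp((1-\ell\pi)x)$. For $h=i-1$, the truncated series in \eqref{eq:P} is $\exp(\pi x)-W_i(x)$. Expanding its $\mu$-th power by the binomial theorem gives
\[
P(i-1)=1-\sum_{\ell=1}^{\mu}A_{i\ell}.
\]
Summing over $2\le i\le r$ and using \eqref{eq:gamma}, we get $\rho-\phi=\gamma$.

Now put $\kappa'_\sigma=\sum_{l:\sigma_l=2}k(l)$, which is $\kappa_\sigma$ for a heavy type and $0$ for a light type. The expression for $k\,\CHM$ in \cite[Eq.~(4)]{ST} is
\[
\sum_\sigma\bigl[(k-\kappa'_\sigma)\rho_\sigma+\kappa'_\sigma\phi_\sigma\bigr]
+k\Bigl(n_e-\sum_\sigma\rho_\sigma\Bigr)
=kn_e-\sum_{\sigma\text{ heavy}}\kappa_\sigma\gamma_\sigma .
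\]
After division by $k$, this is the cost of $({\cal C}_t,{\cal A}'_t)$ in Theorem~\ref{thm:main}.

\end{document}
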